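\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{example}{Example}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Don}{D^{\mathsf{on}}}

\title{Online Multi-Message Private Information Retrieval\\ with Private Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user holds $M$ of the $K$ files replicated on $N$ servers and wants $R$ batches of $P$ further files. The number $R$ is known in advance, but each batch must be decoded before the next one is revealed. The side information and the whole sequence of requests must stay hidden from any $T<N$ colluding servers. We determine the minimum total download, over all zero-error schemes and all file lengths, when $P$ divides $K-M$ and when $K-M\le (R+1)P$. In particular, for requests that arrive one file at a time, it equals $R+\rho+\rho^2+\cdots+\rho^{K-M-R}$ file lengths, where $\rho=RT/(N+(R-1)T)$. For the remaining parameters we determine the load per retrieved file to within $1/(8R)$. When $P$ divides $K-M$ and $RP<K-M$, we also show that every optimal scheme pays its entire privacy overhead in the first round, and that it cannot also be optimal after any earlier round.
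\end{abstract}

\section{Introduction}
In private information retrieval (PIR), introduced in \cite{Chor}, a user reads from a replicated library while the servers learn nothing about which file is read. For long files the main cost is the download. Sun and Jafar found its minimum for one file, first for non-colluding servers \cite{SJ} and then when any $T$ of the $N$ servers may collude \cite{SJT}. They also showed that spreading one retrieval over several exchanges does not help \cite{SJM}. Banawan and Ulukus \cite{BU} showed that retrieving several files jointly is cheaper than retrieving them separately. They found the optimum when the number of requested files divides the library size or is at least half of it. Zhang and Ge \cite{ZG} studied this problem with collusion.

The download also drops if the user already owns some files whose identities must stay hidden. This model of private side information is due to Kadhe et al.\ \cite{Kadhe}, and Chen, Wang and Jafar \cite{CWJ} found its multi-server capacity for one request. Shariatpanahi, Jafari Siavoshani and Maddah-Ali \cite{SSM} combined the two models. In the regimes solved in \cite{BU}, they showed that owning $M$ files is equivalent to deleting $M$ files from the library.

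The result of \cite{SSM} gives two ways to obtain many files. The user can request them all at once. It can also request a few at a time, adding each batch to its private side information. The second way can cost almost twice as much, but the first is unavailable if the next request depends on what has just been read. How much of this difference is really the price of not knowing the future?

The closest earlier work is that of Kazemi et al.\ \cite{Kazemi}, who introduced online PIR and reused earlier downloads in later rounds. They treat one server, scalar-linear schemes, and a privacy condition that protects each request separately. Wei, Banawan and Ulukus \cite{WBU} let the user prefetch side information from the servers that it later queries, for a single request and without charging for the prefetching. In cryptography, sums of records are prefetched as \emph{hints} to reduce the servers' work on later queries \cite{PPY,CK}. To our knowledge, the minimum download for a jointly private sequence of online requests to several servers has not been studied.

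In this paper we answer the question for $R$ rounds of $P$ requests each, with $R$ known in advance. The answer is exact when $P$ divides $K-M$ or $K-M\le(R+1)P$, and hence for all parameters when $P=1$. In these regimes the geometric ratio $T/N$ of the known capacity formulas is replaced by $RT/(N+(R-1)T)$. Our contribution is the case $R\ge2$. The scheme downloads one pool of hints and reuses it in every round, although the servers that supplied it remember doing so. The converse compares the actual request sequence with $R$ alternatives, each departing from it in a different round.

Section~\ref{sec:setup} defines the problem and Section~\ref{sec:main} states the results. The schemes are in Section~\ref{sec:ach} and the lower bounds in Section~\ref{sec:conv}. Section~\ref{sec:end} lists what remains open.

\section{Problem Setup}\label{sec:setup}
Each of $N$ servers stores the library $W=(W_1,\ldots,W_K)$. The files are independent and uniform on $\F^L$, where $\F$ is a finite field, and entropies are measured in symbols of $\F$. Fix integers $1\le T<N$, $P,R\ge1$ and $M\ge0$ with $M+RP\le K$. A \emph{pattern} is a tuple
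\[
\omega=(\mc S,\mc P_1,\ldots,\mc P_R)
\]
of disjoint subsets of $[1:K]$ with $|\mc S|=M$ and $|\mc P_r|=P$. The user starts with $\mc S$, the files $W_{\mc S}$, and private randomness $U$ independent of $W$. It learns $\mc P_r$ at the start of round $r$.

In round $r$ the user sends server $n$ a query $Q_{r,n}$. This is a function of $U,\mc S,W_{\mc S},\mc P_1,\ldots,\mc P_r$ and all earlier answers. The server returns $A_{r,n}$, a function of $W$ and of all the queries it has received. We write $A_r$ for all answers of round $r$ and $A_{\le r}$ for those of the first $r$ rounds. A further subscript $\mc T$ restricts to a set of servers, and the same conventions apply to queries. A scheme is \emph{valid} if it meets two constraints.
\begin{itemize}
\item \emph{Decodability.} For every pattern and every $r$, the user can compute $W_{\mc P_r}$ without error at the end of round $r$.
\item \emph{Privacy.} For every set $\mc T$ of $T$ servers, the joint distribution of $(W,Q_{\le R,\mc T})$ is the same for all patterns.
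\end{itemize}
Privacy thus holds conditionally on each value of $W$. It therefore also covers a user who chooses each request by looking at the files decoded so far.

The load of the first $r$ rounds, in units of one batch, is
\[
\ell_r\triangleq\frac1{PL}\sum_{s=1}^r\sum_{n=1}^N H(A_{s,n}).
\]
By privacy it does not depend on the pattern. We seek the minimum load per retrieved file,
\[
\Don(N,T,K,P,M,R)\triangleq\inf\ \ell_R/R,
\]
over all $L$ and all valid schemes. The capacity is its reciprocal. Our schemes have answers of fixed length, so Theorem~\ref{thm:main} is unchanged if transmitted symbols are counted in place of entropy. The case $R=T=1$ is the problem of \cite{SSM}.

\section{Main Result}\label{sec:main}
Throughout, let
\[
x\triangleq\frac{K-M-RP}{P},\qquad
\tau\triangleq\frac{N-T}{T},\qquad
\rho_r\triangleq\frac{r}{r+\tau}=\frac{rT}{N+(r-1)T},\qquad
\rho\triangleq\rho_R .
\]
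Thus $xP$ files are neither owned nor requested. Let
\[
\varphi(x)\triangleq\rho^{\lfloor x\rfloor}\big(1-(1-\rho)(x-\lfloor x\rfloor)\big)
\]
be the linear interpolation of $\rho^x$ between consecutive integers.

\begin{thm}\label{thm:main}
If $K-M\le(R+1)P$, then
\begin{equation}\label{eq:high}
\Don=1+\frac{\rho x}{R}=1+\frac{T(K-M-RP)}{P\,(N+(R-1)T)}.
\end{equation}
If $P$ divides $K-M$, then
\begin{equation}\label{eq:div}
\Don=1+\frac{1-\rho^x}{\tau}=1+\frac{\rho+\rho^2+\cdots+\rho^x}{R}.
\end{equation}
In both cases a linear scheme attains the infimum. For all parameters,
\begin{equation}\label{eq:all}
1+\frac{1-\varphi(x)}{\tau}\ \le\ \Don\ \le\ 1+\frac{1-\rho^x}{\tau},
\end{equation}
and these two bounds differ by at most $(1-\rho)/(8R)$.
\end{thm}

Setting $R=T=1$ gives the two formulas of \cite{SSM}, and setting $R=P=1$ gives that of \cite{CWJ}. Both \eqref{eq:high} and \eqref{eq:div} depend on $K$ and $M$ only through $K-M$, as the conjecture in \cite{SSM} predicts. In these two regimes, substitution also gives
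\[
R\,\Don(N,T,K,P,M,R)=R-1+\Don\big(N+(R-1)T,\ RT,\ K,\ P,\ M+(R-1)P,\ 1\big).
\]
Each additional round therefore costs one batch and acts like $T$ additional servers, together with $T$ more in the collusion threshold.

To compare with offline retrieval, take $T=P=1$ and $2\le R<K-M$. The online download exceeds $R$ files by $\frac{R}{N-1}(1-\rho^x)$. By \cite{SSM}, the excess for a single request of $R$ files is $\frac{R}{N-1}(1-N^{-x/R})$ if $R$ divides $x$, and $x/N$ if $x\le R$. Bernoulli's inequality gives $\rho^R<1/N$. So the online cost is strictly larger in the first case and, by concavity in $x$, also in the second.

The online cost can still be far below that of repeated retrieval. For $N=2$ and $K-M=R+1$, the total downloads in file lengths are
\[
\underbrace{R+\tfrac12}_{\text{all at once}}
\ <\ \underbrace{R+\tfrac{R}{R+1}}_{\text{online optimum}}
\ <\ \underbrace{2R-1+2^{-R}}_{\text{\cite{CWJ} repeated with growing side information}}.
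\]

Our second result describes all optimal schemes. When $x$ is an integer, put $x_r\triangleq x+R-r$. By \eqref{eq:div}, the least load of a scheme designed for only $r$ rounds is $\ell_r^*\triangleq r+\rho_r+\cdots+\rho_r^{x_r}$.

\begin{thm}\label{thm:rigid}
Suppose that $P$ divides $K-M$ and $RP<K-M$. Every valid $R$-round scheme satisfies the following.
\begin{enumerate}
\item[(a)] If $\ell_R=\ell_R^*$, then $\ell_1-1\ge \ell_R-R$.
\item[(b)] For every $1\le s<R$,
\[
(\tau+R-s)\,\frac{\ell_R-\ell_R^*}{\rho_R^{\,x_R-1}}
+s\,\frac{\ell_s-\ell_s^*}{\rho_s^{\,x_s-1}}\ \ge\ s(\rho_R-\rho_s)\ >\ 0 .
\]
\end{enumerate}
\end{thm}

By (a), an optimal scheme has paid its whole overhead before it learns the second request. By (b), no scheme or sequence of schemes attains the optimum after both $s$ and $R$ rounds. So the user does need to know $R$.

\section{The Achievability Proof}\label{sec:ach}
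The following example has the parameters of the example in \cite{SSM}, except that the two requests arrive one after the other.

\begin{example}
Let $N=2$, $T=1$, $K=4$, $M=1$, $P=1$, $R=2$ and $L=3$, over $\F_5$. The user secretly permutes the symbols of each file, independently and uniformly. Call the results $(a_i),(b_i),(c_i),(d_i)$. Suppose that it owns $d$ and first wants $a$.

In round 1, server $n\in\{1,2\}$ multiplies $(a_n,b_n,c_n,d_n)$ by a fixed $3\times4$ Vandermonde matrix. Since the user owns one file, it learns the first two symbols of every file. Server 1 also sends $a_3+b_2+c_2+d_2$, which completes $a$. If the second request is $b$, server 2 sends $a_1+b_3+c_1+d_1$. If it is $c$, server 2 sends $a_1+b_1+c_3+d_1$.

For every pattern, each server sees a uniformly random ordered pair of distinct positions in each file. The download is $8$ symbols, so the load per file is $4/3$, as in \eqref{eq:high}. Requesting both files at once costs $5/4$, and running the scheme of \cite{CWJ} twice costs $13/8$. \hfill$\square$
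\end{example}

We give two schemes. Both have phases $0,1,\ldots,R$. Phase 0 does not depend on the requests, and phase $r\ge1$ depends only on $\mc P_r$. No query depends on an answer, so phases 0 and 1 together form round 1. Put $\mc P_0=\varnothing$ and
\begin{equation}\label{eq:nu}
\nu_0\triangleq RT,\qquad \nu_1=\cdots=\nu_R\triangleq N-T,\qquad\text{so that}\quad \sum_{r=0}^R\nu_r=RN .
\end{equation}
Grouping symbols replaces $\F$ by any finite extension without changing the load, so we may assume that $\F$ is large. We use two known tools.

\emph{Scrambling} \cite{SJT}. The user draws independent uniform invertible $L\times L$ matrices $\Gamma_k$ and sets $X_k=\Gamma_kW_k$. To make a server form the symbol $cX_k$, where $c$ is a row vector, it sends $c\Gamma_k$. The number of such symbols and the way in which the server combines them are fixed in advance. Privacy then follows from this condition:
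\begin{itemize}
\item[(I)] For every pattern, every file $k$ and every $T$ servers, the vectors $c$ used on file $k$ at these servers, over all phases, are linearly independent.
\end{itemize}
Indeed, under (I) the corresponding vectors $c\Gamma_k$ form a uniformly random linearly independent list of fixed length, independently for each $k$ and independently of $W$.

\emph{Compression} \cite{CWJ,SSM}. Suppose that a server has formed $p$ symbols, of which the user knows $q$. The server multiplies them by a fixed $(p-q)\times p$ matrix whose maximal minors are all nonzero. The user recovers all $p$ symbols from the product, and the server needs to know only $q$.

\subsection{The Achievable Scheme for $K-M\le(R+1)P$}\label{sec:A}
This scheme extends the two-phase scheme of \cite{BU}. Let $L=NRT+N(N-T)$. Call the first $NRT=\rho L$ symbols of $X_k$ its \emph{head}, and split the remaining symbols into $N$ \emph{tail blocks} of size $N-T$. Encode each head with an $[RN^2,NRT]$ MDS code. By \eqref{eq:nu}, the coded symbols can be partitioned so that each server is allotted $\nu_r$ of them for phase $r$.

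In phase $r$, server $n$ forms $\nu_r$ symbols of each file $k$. These are its allotted coded symbols if $k\notin\mc P_r$, and the $n$th tail block if $k\in\mc P_r$. For any one file, $T$ servers see at most $TRN$ distinct coded symbols of the head, and possibly some distinct tail symbols. Hence (I) holds.

In phase 0 the user knows the symbols of $M$ files, so each server sends $(K-M)RT$ symbols after compression. The user then has $NRT$ coded symbols of every head, and so knows all heads. In phase $r\ge1$ only the tail blocks are unknown. Each server sends $P(N-T)$ symbols, and the user completes $W_{\mc P_r}$. The total download is
\[
N(K-M)RT+NRP(N-T)=L\big(\rho(K-M)+(1-\rho)RP\big)=PL(R+\rho x),
\]
which achieves \eqref{eq:high}.

\subsection{The Achievable Scheme for General Parameters}\label{sec:B}
The first scheme pays $\rho L$ symbols for every unrequested file. To obtain a geometric series instead, we replace the heads by sums across files. The case $x=0$ is already covered, so assume $x>0$. In particular, $K\ge P+1$.

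\emph{Weights.} Take positive integers $m_0,\ldots,m_K$, all divisible by $P$, with
\begin{equation}\label{eq:rec}
(N-T)\,m_j=RT\sum_{i=1}^P\binom Pi m_{j+i},\qquad 0\le j\le K-P .
\end{equation}
For $R=T=1$ this is the recurrence of \cite{BU}. To get a solution, choose any positive rationals $m_{K-P+1},\ldots,m_K$, solve backwards, and rescale. Define
\[
G(i)\triangleq\sum_{E\subseteq[1:i]}m_{|E|},\qquad L\triangleq \frac{N(N-T)G(K)}{P}.
\]
Summing \eqref{eq:rec} with $j=|E|$ over all $E\subseteq[1:i]$ gives, for $0\le i\le K-P$,
\begin{equation}\label{eq:G}
(N-T)G(i)=RT\big(G(i+P)-G(i)\big),\qquad\text{that is,}\quad G(i)=\rho\,G(i+P).
\end{equation}

\emph{Slots and hints.} For each $E\subseteq[1:K]$, including the empty set, each server has $\nu_rm_{|E|}$ \emph{slots of type $E$} in phase $r$. In a slot $e$ of type $E$ it forms the symbol
\[
Y_e=\sum_{k\in E}c_{k,e}X_k,
\]
with vectors $c_{k,e}$ defined below. The slots of phase 0 are called \emph{hints}. Let $\mc H$ be the set of hints of all servers, and $\mc H_E$ the set of those of type $E$. Then $|\mc H_E|=NRT\,m_{|E|}$. The construction rests on two exact counts.

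First, by \eqref{eq:nu}, any $T$ servers have exactly $|\mc H_E|$ slots of type $E$ over all phases. Using a systematic MDS code, assign to each slot $e$ of type $E$ a vector $g_e\in\F^{\mc H_E}\subseteq\F^{\mc H}$. We do this so that any $|\mc H_E|$ of these vectors are independent, and so that $g_h$ is the unit vector at $h$ for each hint $h$.

Second, let $r\ge1$ and $E\cap\mc P_r=\varnothing$. There are $N(N-T)m_{|E|}$ slots of type $E$ in phase $r$. By \eqref{eq:rec}, this is also the number of hints whose type is $E\cup J$ for some nonempty $J\subseteq\mc P_r$. Fix a bijection $e\mapsto h(e)$ from these slots to these hints, depending only on $r$, $\mc P_r$ and $E$. As $E$ varies, every hint whose type meets $\mc P_r$ is used exactly once in phase $r$.

\emph{Queries.} Fix row vectors $\alpha_{k,h}\in\F^L$ for every hint $h$ and every $k$ in its type. Likewise fix $\beta_{k,e}\in\F^L$ for every other slot $e$ and every $k$ in its type. Their values are chosen in Lemma~\ref{lem:generic}. Put $\alpha_{k,h}=0$ if $k$ is not in the type of $h$, and write $\alpha_k(v)=\sum_hv_h\alpha_{k,h}$ for $v\in\F^{\mc H}$. For a slot $e$ of type $E$ in phase $r$, and for $k\in E$, set
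\[
v_e=\begin{cases}g_e+g_{h(e)},& r\ge1\text{ and }E\cap\mc P_r=\varnothing,\\ g_e,&\text{otherwise,}\end{cases}
\qquad
c_{k,e}=\begin{cases}\alpha_k(v_e)+\beta_{k,e},&k\in\mc P_r,\\ \alpha_k(v_e),&k\notin\mc P_r.\end{cases}
\]

\emph{Decoding.} After phase 0 the user knows
\[
y(v)\triangleq\sum_{h\in\mc H}v_hY_h=\sum_{k=1}^K\alpha_k(v)X_k\qquad\text{for every }v\in\F^{\mc H}.
\]
Consider a slot $e$ of type $E$ in phase $r\ge1$. If $J=E\cap\mc P_r$ is nonempty, then
\begin{equation}\label{eq:dec1}
Y_e-y(v_e)=\sum_{k\in J}\beta_{k,e}X_k .
\end{equation}
Otherwise $h(e)$ has type $E\cup J$ with $\varnothing\ne J\subseteq\mc P_r$, and
\begin{equation}\label{eq:dec2}
y(v_e)-Y_e=\sum_{k\in J}\alpha_{k,h(e)}X_k .
\end{equation}
In \eqref{eq:dec2} the user extracts the requested part of a hint. The vector $g_e$ masks that hint, so this can be done even at the server that supplied it, and again in a later round. The $N(N-T)G(K)=PL$ slots of phase $r$ give a square linear system in $X_{\mc P_r}$.

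\begin{lemma}\label{lem:generic}
Over a sufficiently large field, there is one choice of the vectors $\alpha_{k,h}$ and $\beta_{k,e}$ such that (I) holds and the system \eqref{eq:dec1}--\eqref{eq:dec2} is invertible for every $r$ and $\mc P_r$.
\end{lemma}

\begin{proof}
Regard the entries of these vectors as indeterminates. There are finitely many requirements. We show that each holds outside the zero set of a nonzero polynomial. The product of these polynomials is then nonzero at some point over a large enough extension field.

\emph{Invertibility.} Each equation involves a nonempty set $J\subseteq\mc P_r$ of files, and its row has $|J|L$ nonzero entries. All nonzero entries of the matrix are distinct indeterminates. There is one equation with a given $J$ for each slot of phase 0 or phase $r$ whose type meets $\mc P_r$ exactly in $J$. The number of these depends only on $|J|$.

Replace each nonzero entry of such a row by the real number $1/(|J|L)$. All row sums are then 1. All column sums are equal by symmetry, and so they are also 1. By Birkhoff's theorem, the support of this doubly stochastic matrix contains that of a permutation matrix. The corresponding monomial of the determinant cannot cancel.

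\emph{Condition (I).} Fix a pattern, a file $k$ and $T$ servers. The number of hints whose type contains $k$ is
\[
\mu=NRT\big(G(K)-G(K-1)\big).
\]
The increments $G(i+1)-G(i)=\sum_j\binom ij m_{j+1}$ are nondecreasing in $i$. Hence \eqref{eq:G} gives
\[
G(K)-G(K-1)=\frac{G(K-P)-G(K-P-1)}{\rho}\le\frac{G(K)-G(K-P)}{P\rho}=\frac{(N-T)G(K)}{PRT},
\]
and so $\mu\le L$.

The $T$ servers have exactly $\mu$ slots whose type contains $k$. The vectors $v_e$ of these slots are supported on the $\mu$ hints above. Group slots and hints by type, and order the types by size. The type of $h(e)$ strictly contains that of $e$, so the $\mu\times\mu$ matrix with rows $v_e$ is block triangular. Its diagonal block for type $E$ consists of $|\mc H_E|$ of the vectors $g_e$ and is invertible. Thus the $v_e$ are independent.

Now take all $\beta_{k,e}=0$, and take the $\mu\le L$ vectors $\alpha_{k,h}$ to be independent. Then the vectors $c_{k,e}=\alpha_k(v_e)$ are independent. Some $\mu\times\mu$ minor of their matrix is therefore a nonzero polynomial.
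\end{proof}

\emph{Load.} The user can compute $Y_e$ itself whenever it knows all files in the type of $e$. It knows $M$ files in phase 0 and $M+(r-1)P$ files in phase $r\ge1$. These numbers do not depend on the pattern, so compression applies. The total download is
\[
NRT\big(G(K)-G(M)\big)+N(N-T)\sum_{r=1}^R\big(G(K)-G(M+(r-1)P)\big).
\]
By \eqref{eq:G}, the sum $(N-T)\sum_rG(M+(r-1)P)$ telescopes to $RT\big(G(M+RP)-G(M)\big)$. The download thus equals $RPL+NRT\big(G(K)-G(M+RP)\big)$, and
\begin{equation}\label{eq:load}
\Don\le1+\frac1\tau\left(1-\frac{G(K-xP)}{G(K)}\right).
\end{equation}
If $x$ is an integer, the ratio in \eqref{eq:load} equals $\rho^x$ by \eqref{eq:G}. This achieves \eqref{eq:div}.

For other $x$, let $\lambda=\rho^{-1/P}-1>0$. The real sequence $m_j=\lambda^j$ satisfies \eqref{eq:rec} and has $G(i)=\rho^{-i/P}$, so its ratio is again $\rho^x$. Approximate its last $P$ terms by positive rationals, solve backwards, and rescale. The ratio is continuous in these terms and is unaffected by rescaling. This proves the upper bound in \eqref{eq:all}.

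\section{The Converse Proof}\label{sec:conv}
Fix a valid scheme, which need not be linear. For a pattern $\omega$ and a set $\mc J\subseteq[1:K]\setminus\mc S$, let $\mc J^c=[1:K]\setminus\mc J$ and
\[
f_r^\omega(\mc J)\triangleq H(A_{\le r}\mid U,W_{\mc J^c}),
\]
computed under $\omega$. This depends on $\omega$ only through $(\mc S,\mc P_1,\ldots,\mc P_r)$. For $0\le j\le K-M-rP$, let $u_r(j)$ be its average over all choices of disjoint sets $\mc S,\mc P_1,\ldots,\mc P_r,\mc J$ with $|\mc J|=j$. Thus $u_r(j)$ measures what the first $r$ rounds reveal about $j$ unrequested files when all other files are given. We have $u_0(j)=u_r(0)=0$.

The next two lemmas are proved in the Appendix. In both, $1\le t\le R$, $\ 0\le j\le K-M-tP$ and $0\le b\le\min(j,P)$.

\begin{lemma}\label{lem:basic}
We have $\ell_t\ge t+u_t(j)/(PL)$. Moreover, $u_r(j)-u_r(j-b)$ is nondecreasing in $r\in[1:t]$.
\end{lemma}

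\begin{lemma}\label{lem:key}
We have
\[
\tau\,u_t(j)+\sum_{r=1}^t\big[u_r(j)-u_r(j-b)\big]\ \ge\ tbL .
\]
\end{lemma}

\subsection{The Converse Argument for Theorem~\ref{thm:main}}
By Lemma~\ref{lem:basic}, each term of the sum in Lemma~\ref{lem:key} is at most the last one. Therefore $(\tau+t)u_t(j)\ge t\big(bL+u_t(j-b)\big)$, that is,
\begin{equation}\label{eq:ind}
u_t(j)\ge\rho_t\big(bL+u_t(j-b)\big).
\end{equation}
Take $t=R$ and start from $j=xP$. Apply \eqref{eq:ind} $\lfloor x\rfloor$ times with $b=P$, and then once with $b=j=(x-\lfloor x\rfloor)P$. Since $\rho/(1-\rho)=R/\tau$, we obtain
\[
\ell_R-R\ \ge\ \frac{u_R(xP)}{PL}\ \ge\ \sum_{i=1}^{\lfloor x\rfloor}\rho^i+(x-\lfloor x\rfloor)\rho^{\lfloor x\rfloor+1}=\frac R\tau\big(1-\varphi(x)\big).
\]
This is the lower bound in \eqref{eq:all}. It equals \eqref{eq:high} when $x\le1$ and \eqref{eq:div} when $x$ is an integer.

It remains to bound the gap. The second derivative of $\rho^x$ is at most $(\ln\rho)^2$ for $x\ge0$. The error bound for linear interpolation, followed by $|\ln\rho|\le\rho^{-1/2}-\rho^{1/2}$, gives
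\[
\frac{\varphi(x)-\rho^x}{\tau}\le\frac{(\ln\rho)^2}{8\tau}\le\frac{(1-\rho)^2}{8\tau\rho}=\frac{1-\rho}{8R}.
\]
Together with Section~\ref{sec:ach}, this proves Theorem~\ref{thm:main}.

\subsection{The Argument for Theorem~\ref{thm:rigid}}
Here $x$ is a positive integer. If $\ell_R=\ell_R^*$, every inequality used above is an equality. In particular, \eqref{eq:ind} is tight for $t=R$, $b=P$ and $j=iP$ with $1\le i\le x$. This forces $u_r(iP)-u_r((i-1)P)$ to be the same for all $r\in[1:R]$. Summing over $i$ gives
\[
u_1(xP)=u_R(xP)=(\ell_R-R)PL .
\]
Lemma~\ref{lem:basic} with $t=1$ and $j=xP$ now gives (a).

For (b), put $\eta_t=u_t(P)/(PL)-\rho_t$. Start from $j=x_tP$ and apply \eqref{eq:ind} with $b=P$ until $j=P$ is reached. With Lemma~\ref{lem:basic}, this gives
\begin{equation}\label{eq:eta}
\ell_t-\ell_t^*\ge\rho_t^{\,x_t-1}\eta_t .
\end{equation}
Next use Lemma~\ref{lem:key} with $t=R$ and $j=b=P$. Bound $u_r(P)$ by $u_s(P)$ for $r\le s$, and by $u_R(P)$ for $r>s$. Then
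\[
(\tau+R-s)(\rho_R+\eta_R)+s(\rho_s+\eta_s)\ \ge\ R=(\tau+R)\rho_R .
\]
Hence $(\tau+R-s)\eta_R+s\eta_s\ge s(\rho_R-\rho_s)$, and \eqref{eq:eta} with $t=R$ and $t=s$ gives (b).

\section{Conclusions}\label{sec:end}
For a known number $R$ of rounds, we have found the capacity of online multi-message PIR with private side information when $P$ divides $K-M$ or $K-M\le(R+1)P$. In these regimes the price of not knowing future requests is captured by the single ratio $RT/(N+(R-1)T)$. The exact value within \eqref{eq:all} remains open for the other parameters. It also remains to find the whole region of achievable vectors $(\ell_1,\ldots,\ell_R)$, whose coordinates must be traded against each other under the assumptions of Theorem~\ref{thm:rigid}.

\appendix
Under a fixed pattern, all queries and answers are functions of $(U,W)$. For $\mc B\subseteq\mc J\subseteq[1:K]\setminus\mc S$, the definition of $f_r^\omega$ gives
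\begin{equation}\label{eq:diff}
f_r^\omega(\mc J)-f_r^\omega(\mc J\setminus\mc B)=I(W_{\mc B};A_{\le r}\mid U,W_{\mc J^c}).
\end{equation}
The conditioning includes $W_{\mc S}$. Decodability and the independence of the files therefore give
\begin{equation}\label{eq:peel}
f_r^\omega(\mc J)=|\mc B|L+f_r^\omega(\mc J\setminus\mc B)\qquad\text{if }\mc B\subseteq\mc P_1\cup\cdots\cup\mc P_r .
\end{equation}

We average relations among these quantities by applying one uniformly random permutation of $[1:K]$ to all the sets involved. If $\mc J$ is disjoint from the sets $\mc S,\mc P_1,\ldots,\mc P_r$ of $\omega$, this turns $f_r^\omega(\mc J)$ into $u_r(|\mc J|)$. No symmetry of the scheme is assumed.

The first $t$ rounds of a valid scheme form a valid $t$-round scheme, so we may ignore later rounds. For both proofs, fix $\omega=(\mc S,\mc P_1,\ldots,\mc P_t)$, a set $\mc J$ of size $j$ disjoint from all its parts, and a subset $\mc B\subseteq\mc J$ of size $b$.

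\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By \eqref{eq:peel},
\[
PL\,\ell_t\ge H(A_{\le t})\ge f_t^\omega(\mc J\cup\mc P_1\cup\cdots\cup\mc P_t)=tPL+f_t^\omega(\mc J).
\]
Also, the right side of \eqref{eq:diff} is nondecreasing in $r$. Averaging these two facts proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
For a set $\mc T$ of $T$ servers, define
\[
z_r(\mc T)\triangleq H\big(A_{r,\mc T}\mid Q_{\le r,\mc T},A_{<r,\mc T},W_{\mc J^c}\big),
\]
and let $z_r$ be its average over $\mc T$. This quantity is determined by the distribution of $(W,Q_{\le r,\mc T})$. By privacy, it has the same value under every pattern.

We first bound $\sum_rz_r$ from above, under $\omega$. The answers $A_{r,\mc T}$ are determined by $W$ and $Q_{\le r,\mc T}$, so
\begin{align}
\sum_{r=1}^tz_r(\mc T)
&=\sum_{r=1}^tI\big(W_{\mc J};A_{r,\mc T}\mid Q_{\le r,\mc T},A_{<r,\mc T},W_{\mc J^c}\big)\notag\\
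&\stackrel{\text{(a)}}{\le}I\big(W_{\mc J};Q_{\le t,\mc T},A_{\le t,\mc T}\mid W_{\mc J^c}\big)\notag\\
&\stackrel{\text{(b)}}{\le}I\big(W_{\mc J};U,A_{\le t}\mid W_{\mc J^c}\big)
\stackrel{\text{(c)}}{=}f_t^\omega(\mc J).\label{eq:up}
\end{align}
Step (a) is the chain rule, after adding the nonnegative terms for the queries. Step (b) holds because the queries are functions of $U$, $W_{\mc S}$ and the answers. Step (c) holds because $U$ is independent of $W$ and the answers are functions of $(U,W)$.

We next bound each $z_r$ from below, under a pattern that depends on $r$. Let $\omega_r$ be obtained from $\omega$ by replacing $b$ elements of $\mc P_r$ with $\mc B$. Under $\omega_r$,
\begin{align}
\frac NT\,z_r
&\stackrel{\text{(d)}}{\ge}\frac NT\binom NT^{-1}\sum_{\mc T}H\big(A_{r,\mc T}\mid A_{<r},U,W_{\mc J^c}\big)\notag\\
&\stackrel{\text{(e)}}{\ge}H\big(A_r\mid A_{<r},U,W_{\mc J^c}\big)\notag\\
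&=f_r^{\omega_r}(\mc J)-f_{r-1}^{\omega_r}(\mc J)\notag\\
&\stackrel{\text{(f)}}{=}bL+f_r^{\omega_r}(\mc J\setminus\mc B)-f_{r-1}^{\omega}(\mc J).\label{eq:low}
\end{align}
In (d), the new conditioning determines the old one. Step (e) is the conditional form of Han's inequality \cite[Ch.~17]{CT}, used as in \cite{SJT}: the average joint entropy of $T$ out of $N$ random variables is at least $T/N$ times the joint entropy of all of them. Step (f) uses \eqref{eq:peel} and the fact that $\omega_r$ and $\omega$ agree before round $r$. This is where we use that the scheme is online.

Sum \eqref{eq:low} over $r$, and compare with \eqref{eq:up} averaged over $\mc T$. The set $\mc J\setminus\mc B$ is disjoint from all parts of $\omega_r$, so averaging over permutations gives
\[
\frac NT\,u_t(j)\ \ge\ \sum_{r=1}^t\big[bL+u_r(j-b)-u_{r-1}(j)\big]
=tbL+u_t(j)-\sum_{r=1}^t\big[u_r(j)-u_r(j-b)\big].
\]
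Since $N/T-1=\tau$, this is the claimed inequality.
\end{proof}

\end{document}
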